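# Explicit Binary Matrices for Recovering the Lempel–Ziv Simplest Solution of an Underdetermined System

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a binary $d\times n$ matrix with $d<n$, and suppose that an input $x$ is to be recovered from the exact output $y=Ax$ as the simplest solution. Donoho, Kakavand and Mammen showed that a random $A$ succeeds for all inputs of Kolmogorov complexity up to about $d/2$, and asked whether such a matrix can be specified. For Kolmogorov complexity, no matrix with a short description can do this. We show that for Lempel–Ziv complexity an explicit matrix can, at the cost of a factor $n^{o(1)}$. We construct a binary matrix with $z\cdot 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}$ rows for which every real input with at most $z$ Lempel–Ziv phrases is the unique simplest solution. Each entry is computable deterministically in time polynomial in $\log n$, and no matrix with fewer than $z-2$ rows has this recovery property. We also give a randomized decoder that returns every such input without error in expected polynomial time.

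## I. INTRODUCTION

In many measurement problems there are fewer equations than unknowns, and the input can be identified only because it is simple. Sparsity is the best understood kind of simplicity. Repetition is another: a periodic signal, or a signal assembled by copying its own earlier parts, has a short description even if none of its entries vanishes. Donoho, Kakavand and Mammen [1] treated all kinds at once by choosing the solution of least Kolmogorov complexity. They proved that almost every binary $d\times n$ matrix then recovers every input of complexity up to about $d/2$. They also looked for a concrete matrix with this property, found that natural candidates such as Walsh matrices fail, and left open whether one can be specified.

For Kolmogorov complexity there is a basic obstacle. A nonzero integer null vector can be computed from $A$, so recovery fails at a complexity level only a constant above that of $A$ itself. The obstacle depends on allowing descriptions of inputs to run arbitrary programs. It leaves open whether an easily described matrix can recover all inputs that a standard compressor finds simple. We answer this for the Lempel–Ziv parse [2], whose size is also a lower bound on the size of any grammar generating the input [3]. Our explicit matrices recover all inputs with up to $d/n^{o(1)}$ phrases. When $n$ is polynomial in $d$ this is $d^{1-o(1)}$, and no matrix goes beyond $d+2$.

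Section II defines the complexity measure and states the one external result used in the proofs. Section III constructs the matrices, proves that they allow recovery, and gives the converse. Section IV shows that the simplest solution can also be found efficiently. Section V compares the results and methods with earlier work.

## II. PRELIMINARIES

Logarithms are to base 2, coordinates are numbered from 0, and $[a,b)$ denotes an interval of integers. We regard a vector as a *word* whose symbols are real numbers. A *factor* of a word is a block of consecutive symbols, and $x[a,b)$ is the factor occupying the positions $[a,b)$. When positions fall outside the word, we refer to its periodic extension.

A *parse* divides a word into phrases. Each phrase is either a single symbol or a factor that also occurs starting at an earlier position, with overlap allowed. The *Lempel–Ziv complexity* $Z(x)$ is the least number of phrases in a parse of $x$. The greedy parse attains this minimum, so $Z(x)$ can be computed with polynomially many equality tests. We place no restriction on the size or precision of the symbols.

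The following is the analogue of the quantity $K^*(A)$ of [1].

*Definition 1:* The *threshold* $Z^*(A)$ is the largest $z\le n$ such that every $x\in\mathbb R^n$ with $Z(x)\le z$ is the unique minimizer of $Z(u)$ subject to $Au=Ax$.

Equivalently, $Z^*(A)\ge z$ if and only if $A$ is injective on $\{x:Z(x)\le z\}$.

We need a periodic version of a known property of parses [4], [5].

*Lemma 1:* Fix a parse of a word $t$ into $Z(t)$ phrases. Every nonempty factor of the periodic extension of $t$ has an occurrence that covers the last position of a phrase. In particular, the extension has at most $Z(t)\,m$ distinct factors of length $m$.

*Proof:* The last position of $t$ ends a phrase. An occurrence that covers no phrase end, modulo $|t|$, therefore lies inside a single phrase of length at least two. That phrase is a copy, so the factor also occurs earlier in $t$. Repeating this step proves the first claim. The second follows because each position is covered by $m$ intervals of length $m$. ∎

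We use the extractor of Guruswami, Umans and Vadhan [6, Theorem 1.5] in the following form.

*Fact 1:* For every $m$ and every even $\kappa$ with $2\le\kappa\le m$, there is a map
$$E:\{0,1\}^m\times\{0,1\}^{O(\log m)}\to\{0,1\}^{\kappa/2},$$
computable deterministically in time polynomial in $m$, with the following property. If $\alpha$ is uniform on any set of at least $2^\kappa$ strings and $\beta$ is uniform and independent of $\alpha$, then $E(\alpha,\beta)$ is within total variation distance $1/60$ of uniform.

Throughout, $C_1,C_2$ are absolute constants and
$$\psi(n)=(\log n)^{2/3}(\log\log n)^{1/3}.$$

## III. RECOVERY FOR EXPLICIT BINARY MATRICES

Theorem 1 gives explicit matrices with threshold $d/n^{o(1)}$. Theorem 2 shows that only the factor $n^{o(1)}$ can be improved.

*Theorem 1:* For all $n\ge4$ and $1\le z\le n$ there is a matrix $A\in\{0,1\}^{d\times n}$, with $d\le z\,2^{C_1\psi(n)}$, that has the following properties.

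1. Any entry can be computed deterministically from $n$, $z$ and its indices in time polynomial in $\log n$.
2. If $x\ne x'$ are in $\mathbb R^n$ and $Z(x),Z(x')\le z$, then the support of some row of $A$ contains exactly one position at which $x$ and $x'$ differ.

In particular, $Z^*(A)\ge z$.

The required row is found one digit at a time. We cut the two inputs into $N$ pieces, choose a set of piece indices containing exactly one piece on which they differ, and continue inside that piece. The main point is that, apart from a few exceptional steps, the sets of differing pieces are approximated by a family of only $z\,n^{o(1)}$ sets. One short list of choices can then serve at every scale.

We first fix parameters. For bounded $n$ the identity matrix suffices, so assume that $n$ is large. Put
$$\log N=\big\lceil(\log n)^{1/3}(\log\log n)^{2/3}\big\rceil,\qquad k=\Big\lceil\frac{\log n}{\log N}\Big\rceil,\qquad \log T=\lceil\psi(n)\rceil .$$
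Padding the inputs with zeros to length $N^k$ adds at most two phrases, and the extra columns can be deleted afterwards. We may thus assume that $n=N^k$ and $N\ge16$. With $g=\lfloor 6\log n/\log T\rfloor$, we have
$$\log T+k\log\log n+(g+1)\log\big((k+1)N\big)=O(\psi(n)).\tag{1}$$

At *level* $r\in\{1,\dots,k\}$ we write $L=N^r$ and $\ell=N^{r-1}$. The *pattern* of a set $S\subseteq\mathbb Z$ at this level is
$$\pi(S)=\{c\in[0,N):S\cap[c\ell,(c+1)\ell)\ne\emptyset\}.$$
Let $J=[4,N-4)$. For a set $Q$ of integers, let $Q^+=Q+\{-3,\dots,3\}$.

The proof uses four lemmas. The first removes the factor $\ell$ that arises from sliding a word to all possible offsets.

*Lemma 2:* Let $\mathcal F$ be a family of subsets of $[0,L+\ell)$. Consider all sets $S\subseteq\mathbb Z$ such that
$$(S+s)\cap[0,L+\ell)\in\mathcal F\qquad\text{for every }s\in[0,\ell).$$
These sets have at most $2+(2N+1)|\mathcal F|/\ell$ distinct patterns.

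*Proof:* Say that $F\in\mathcal F$ *yields* the patterns $\pi(F-s)$, $s\in[0,\ell)$. We have $c\in\pi(F-s)$ exactly when $F$ meets $[c\ell+s,(c+1)\ell)$ or $[(c+1)\ell,(c+1)\ell+s)$. Each of these two conditions is monotone in $s$. As $s$ increases, the membership of each $c$ therefore changes at most twice, and $F$ yields at most $2N+1$ patterns.

Take $S$ as in the statement and put $F_s=(S+s)\cap[0,L+\ell)$. Every $F_s$ yields $\pi(S)$. Suppose that $F_s=F_{s'}$ with $s<s'$, and let $\rho=s'-s<\ell$. For all $j\in[0,L)$ we then have $j\in S$ if and only if $j+\rho\in S$. Hence $\pi(S)$ is empty or equals $[0,N)$.

Every other pattern is thus yielded by at least $\ell$ distinct members of $\mathcal F$. Double counting gives the bound. ∎

A *pool of width* $\Delta$ is a nonempty set $\mathcal X$ of at most $n^3$ sequences $X:\mathbb Z\to\mathbb R$, closed under all shifts, in which at most $\Delta m$ distinct words of each length $m\ge1$ occur. The *frequency* of a word $u$ is
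$$\mu(u)=|\{X\in\mathcal X:X[0,|u|)=u\}|.$$
Shifts permute the pool. Hence, if $v$ ranges over the words of a given length that contain $u$ at a given offset, then
$$\sum_v\mu(v)=\mu(u).\tag{2}$$
In particular, a factor of a word is at least as frequent as the word.

For $X,Y\in\mathcal X$ and $0\le r\le k$, define
$$\Phi_r(X,Y)=\mu\big(X[-N^r,2N^r)\big)\,\mu\big(Y[-N^r,2N^r)\big),$$
so that $1\le\Phi_r\le n^6$. At level $r\ge1$, the *child* of $(X,Y)$ with index $c\in[0,N)$ is the pair $(X^c,Y^c)$ given by $X^c_i=X_{i+c\ell}$ and $Y^c_i=Y_{i+c\ell}$. Each of the two factors of $\Phi_{r-1}(X^c,Y^c)$ is at least the corresponding factor of $\Phi_r(X,Y)$.

Write $D=\{i:X_i\ne Y_i\}$ and $P=\pi(D)$. We call the pair *flat* at level $r$ if
$$\Phi_{r-1}(X^c,Y^c)<T\,\Phi_r(X,Y)\qquad\text{for all }c\in P.$$
The bound in the next lemma is linear in $\Delta$, although it concerns pairs.

*Lemma 3:* For every pool of width $\Delta$ and every level $r$, there is a family $\mathcal Q_r$ of at most $100\,\Delta TN^3\log n$ nonempty subsets of $J$ with the following property. For every flat pair with $\emptyset\ne P\subseteq J$, some $Q\in\mathcal Q_r$ satisfies
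$$P\subseteq Q\subseteq P^+.$$

*Proof:* Take such a pair. Exchanging $X$ and $Y$ if necessary, choose a power of two $\theta$ with
$$\theta\le\mu(X[-L,2L))<2\theta,\qquad \mu(Y[-L,2L))\ge\theta .$$
There are at most $4\log n$ possible values of $\theta$, and we count separately for each. Call a word *rare* if its frequency is less than $2T\theta$. A word containing a rare word is rare. Let
$$R=\{p\in\mathbb Z:X[p-2\ell,p+2\ell)\text{ is rare}\}.$$

Suppose that $p\in D\cap[c\ell,(c+1)\ell)$ with $c\in[0,N)$. Then $c\in P$. The factor of $\Phi$ belonging to $Y$ does not decrease on passing to a child, so flatness gives
$$\mu\big(X[(c-1)\ell,(c+2)\ell)\big)<T\mu\big(X[-L,2L)\big)<2T\theta .$$
The interval on the left lies inside $[p-2\ell,p+2\ell)$, and so $p\in R$. It follows that $P\subseteq\pi(R)$. There are now two cases.

- Case 1: For every $p\in R\cap[0,L)$, the interval $[p-3\ell,p+3\ell)$ meets $D$.

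  Take $Q=\pi(R)\cap J$, which contains $P$. If $c\in Q$, then $D$ meets $[(c-3)\ell,(c+4)\ell)$. This interval lies in $[0,L)$ because $c\in J$. Hence $Q\subseteq P^+$.

  The set $(R+s)\cap[0,L+\ell)$ is determined by the word $X[-s-2\ell,\,-s+L+3\ell)$, whose length is at most $2L$. Lemma 2 therefore applies to all the sets $R$ with a single family of size at most $2\Delta L$. This case produces at most $2+6\Delta N^2$ sets $Q$.

- Case 2: There is a $p\in R\cap[0,L)$ such that $X$ and $Y$ agree on $[p-3\ell,p+3\ell)$.

  Take $Q=P$. For $s\in[0,\ell)$, let $u$ and $v$ be the factors of $X$ and $Y$ on
  $$I_s=[-s-3\ell,\,-s+L+4\ell).$$
  This interval has length $L+7\ell\le2L$. It contains $[p-3\ell,p+3\ell)$ and is contained in $[-L,2L)$. In particular, $\mu(v)\ge\theta$.

  Choose $q\equiv-s\pmod\ell$ with $p-3\ell<q\le p-2\ell$. Then
  $$[p-2\ell,p+2\ell)\subseteq[q,q+5\ell)\subseteq[p-3\ell,p+3\ell).$$
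  Thus $u$ and $v$ contain the same rare word of length $5\ell$ at the same offset, and that offset is a multiple of $\ell$.

  There are at most $2\Delta L$ choices for $u$ and at most $2N$ for the offset. These determine the rare word. By (2), fewer than $2T$ words $v$ of the given length with $\mu(v)\ge\theta$ contain it at that offset. So there are at most $8\Delta LNT$ possible pairs $(u,v)$.

  The pair $(u,v)$ determines $(D+s)\cap[0,L+\ell)$. By Lemma 2, this case produces at most $2+24\Delta TN^3$ sets $Q$.

Together the two cases give at most $25\Delta TN^3$ sets for each $\theta$, which proves the lemma. ∎

We next construct the lists of choices. A set $H\subseteq J$ *selects* $Q\subseteq J$ if $H\cap Q^+$ consists of a single element and that element lies in $Q$. A *seed* is an integer $\alpha\in[0,n^2)$, written with $2\log n$ bits.

*Lemma 4:* Each seed $\alpha$ can be assigned a list $\mathcal L_\alpha$ of $\lambda\le(\log n)^{C_2}$ subsets of $[0,N)$ so that the following hold.

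1. Membership in any given set of any given list can be decided in time polynomial in $\log n$.
2. Every list contains the eight singletons $\{c\}$ with $c\in[0,N)\setminus J$.
3. Every nonempty $Q\subseteq J$ is *served* by all but at most $(8N)^6$ seeds. Here $\alpha$ serves $Q$ if $\mathcal L_\alpha$ contains the seven translates $H+\epsilon$, $|\epsilon|\le3$, of some $H$ that selects $Q$.

*Proof:* Identify $[0,N)$ with $\mathbb F_2^{\log N}$. Consider the maps $f(c)=Gc+v$, where $G$ is a binary Toeplitz matrix with $\log N+5$ rows and $v$ is a binary vector. Such a map is described by $3\log(8N)$ bits. The values of a uniformly chosen map are uniform and pairwise independent. For $1\le j\le\log N+5$, let
$$H(f,j)=\{c\in J:\text{the first }j\text{ bits of }f(c)\text{ vanish}\}.$$

Given $Q$, choose $j$ so that $\rho=2^{-j}$ satisfies $1/(28|Q|)<\rho\le1/(14|Q|)$. For each $c\in Q$,
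$$\Pr_f\{H(f,j)\cap Q^+=\{c\}\}\ge\rho-7|Q|\rho^2\ge\rho/2 .$$
These events are disjoint, so $H(f,j)$ selects $Q$ for more than $1/56$ of all $f$.

Apply Fact 1 with $m=2\log n$ and $\kappa=6\log(8N)$, and read $E(\alpha,\beta)$ as the description of a map $f$. Let $\mathcal L_\alpha$ consist of the eight singletons and all the sets $H(E(\alpha,\beta),j)+\epsilon$, as $\beta$, $j$ and $|\epsilon|\le3$ vary. The size bound and the first two properties follow at once.

If $(8N)^6$ seeds failed to serve $Q$, then on those seeds the output of $E$ would avoid a set of density greater than $1/56$. This contradicts Fact 1. ∎

An *$r$-box* for the seed $\alpha$ is a set of the form
$$\Big\{\sum_{j=0}^{r-1}c_jN^j:\ c_j\in H_j\Big\}\subseteq[0,N^r),$$
where each $H_j$ is either a member of $\mathcal L_\alpha$ or an arbitrary singleton in $[0,N)$. Digits of the second kind are called *free*. The only $0$-box is $\{0\}$.

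A seed *separates* a pool if, for every $0\le r\le k$ and any two distinct words of length $N^r$ occurring in the pool, some $r$-box with at most $g$ free digits contains exactly one position at which the words differ.

*Lemma 5:* A pool of width $\Delta$ is separated by all but at most $100\,(8N)^6k\Delta TN^3\log n$ seeds.

*Proof:* By Lemmas 3 and 4, all but this many seeds serve every member of $\mathcal Q_1\cup\dots\cup\mathcal Q_k$. Fix a seed that does. Let $X,Y\in\mathcal X$ differ somewhere in $[0,N^r)$, with $r\ge1$, so that $P\ne\emptyset$. We choose $H_{r-1}$ to meet $P$ in exactly one index $c$.

- If the pair is not flat, take $c\in P$ with $\Phi_{r-1}(X^c,Y^c)\ge T\Phi_r(X,Y)$, and use the free digit $H_{r-1}=\{c\}$.
- If the pair is flat and some $c\in P$ lies outside $J$, use the listed singleton $\{c\}$.
- Otherwise, take $Q\in\mathcal Q_r$ with $P\subseteq Q\subseteq P^+$, and a set $H$ selecting $Q$ whose seven translates are listed. Write $H\cap Q^+=\{c'\}$. Since $c'\in Q\subseteq P^+$, we have $c=c'+\epsilon\in P$ for some $|\epsilon|\le3$. Since $P-\epsilon\subseteq Q^+$, the set $H_{r-1}=H+\epsilon$ meets $P$ only in $c$.

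Repeat with the child $(X^c,Y^c)$ at level $r-1$, and continue down to level 0. A point of $D$ in the resulting box must have leading digit $c$, and its other digits are forced in the same way. The point with these digits does belong to $D$. The box therefore meets $D$ exactly once.

Along the descent $\Phi$ never decreases, and each free digit multiplies it by at least $T$. Since $1\le\Phi\le n^6$, there are at most $g$ free digits. ∎

We can now write down the matrix.

*Proof of Theorem 1:* Put
$$\Delta=73\,zkN,\qquad M=202\,(8N)^6k\Delta TN^3\log n .\tag{3}$$
By (1), $M\le z\,2^{O(\psi(n))}\le n^2$. The rows of $A$ are the indicator vectors of the sets $(\sigma+F)\bmod n$, where

- $F$ is a $k$-box with at most $g+1$ free digits, for a seed $\alpha\in[0,M)$;
- $\sigma=\sum_{j=1}^k e_jN^j$ with every $e_j\in\{-1,0,1,2\}$.

The shifts $\sigma$, the additional free digit and the slack in (3) are needed only in Section IV.

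Index a row by $\alpha$, the numbers $e_j$, a list index for each digit, and $g+1$ further instructions. Each instruction either does nothing or replaces the set at one digit by a singleton. Allowing repeated rows, we obtain from (1) that
$$d\le M(4\lambda)^k\big((k+1)N\big)^{g+1}\le z\,2^{O(\psi(n))}.$$
To compute the entry in column $i$, expand $(i-\sigma)\bmod n$ in base $N$ and test each digit for membership in its set. This proves the first property.

By Lemma 1, the shifts of the periodic extensions of $x$ and $x'$ form a pool of width $2z\le\Delta$. By Lemma 5, some seed $\alpha<M$ separates this pool. Taking $r=k$ and $\sigma=0$ gives the row required by the second property. Its inner product with $x-x'$ is nonzero, so $Ax\ne Ax'$. ∎

*A. Converse*

The following elementary bounds show that the number of rows in Theorem 1 is optimal up to a factor $n^{o(1)}$, even for binary inputs. They also show that the Walsh matrices examined in [1] still fail when Kolmogorov complexity is replaced by $Z$.

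*Theorem 2:* Let $A$ be a real $d\times n$ matrix with $d<n$.

1. We have $Z^*(A)\le d+2$.
2. If $A$ is binary and is injective on the binary inputs with $Z(x)\le z$, where $3\le z\le n$, then $d\ge(z-2)/\log z$.
3. If $n$ is a power of two and the rows of $A$ are Walsh functions, then $Z^*(A)\le2\log n$.

*Proof:* A vector supported on the first $m$ coordinates has at most $m+2$ phrases. Some nonzero null vector is supported on the first $d+1$ coordinates, which proves the first claim. The $2^{z-2}$ binary vectors supported on the first $z-2$ coordinates have at most $(z-1)^d$ different outputs, which proves the second.

For the third, a Walsh function $w$ that is not a row of $A$ lies in the null space. By the Sylvester recursion, the aligned blocks of $w$ of any dyadic length agree up to sign. Starting from $w$, halve a block whenever it has length at least two and no earlier occurrence. At most two blocks of each length are halved, so the resulting parse has at most $2\log n+1$ phrases. ∎

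## IV. RECOVERY IN EXPECTED POLYNOMIAL TIME

Theorem 1 identifies the input but gives no way to find it. We now show that the same matrix can be decoded efficiently. The decoder builds a dictionary of factors of the input, and uses the rows belonging to one seed to locate a factor that the dictionary still lacks.

*Theorem 3:* There is a randomized algorithm with the following property. Given $n$, $z$ and $y=Ax$, where $A$ is the matrix constructed for Theorem 1 and $Z(x)\le z$, it returns $x$ without error in an expected number of operations polynomial in $n$. The only operations on real numbers are additions, subtractions and equality tests. For rational $y$, the expected number of bit operations is polynomial in $n$ and the length of $y$.

*Proof:* We keep the conventions of Section III. The algorithm works in rounds. A round starts with the one-symbol word $t=0$ and performs $18zk$ steps, each of which may append symbols to $t$. After each step we test every factor $u$ of $t$ of length $n$, and return it if $Au=y$ and $Z(u)\le z$. By Theorem 1, only $x$ can be returned. It suffices to show that a round makes $x$ a factor of $t$ with probability at least $1/2$.

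*One step.* Choose a seed $\alpha\in[0,M)$ uniformly. The *fingerprint* of a word of length $N^j$ is the list of its sums over all $j$-boxes for $\alpha$ with at most $g$ free digits.

At level $r$, the *window* at a position $b$ is $x[b-L,b+3L)$, and its *core* is $x[b,b+2L)$. The window consists of the *pieces*
$$x[b+c\ell,\,b+(c+1)\ell),\qquad c\in[-N,3N).$$
Call the index $c$ *interior* if $-N+1\le c\le3N-3$. For interior $c$, the window of the next lower level at $b+c\ell$ consists of the pieces $c-1,\dots,c+2$. Its core consists of the pieces $c$ and $c+1$.

The step descends through the levels. It maintains a set
$$\Lambda=\Big\{\sum_{j=r}^{k-1}(e_{j+1}N+c_j)N^j:\ c_j\in H_j\Big\},\qquad H_j\in\mathcal L_\alpha,\quad e_{j+1}\in\{-1,0,1,2\},$$
a distinguished position $b\in\Lambda$, and a stored value for the window at every other position of $\Lambda$. Initially $r=k$, $\Lambda=\{0\}$ and $b=0$.

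Let $c\in[-N,3N)$, and let $F$ be an $(r-1)$-box with at most $g$ free digits. Modulo $n$, the set $\Lambda+c\ell+F$ is the support of a row of $A$, and each of its elements is represented once. So $y$ contains the number
$$\sum_{b'\in\Lambda}\ \sum_{i\in F}x_{b'+c\ell+i}.$$
If the stored windows are correct, subtracting the terms with $b'\ne b$ gives the fingerprint of piece $c$ of the window at $b$. With the fingerprints so computed, we proceed as follows.

1. If $r=1$, each fingerprint is a symbol, and every piece is declared *recognized* with that value. If $r>1$, a piece is recognized when its fingerprint equals that of a factor of $t$ of length $\ell$. It is then identified with the first such factor.
2. If all interior pieces are recognized, append their concatenation to $t$ and end the step.
3. Otherwise, search for $e\in\{-1,0,1,2\}$, $H\in\mathcal L_\alpha$ and $c\in eN+H$ such that all elements of $eN+H$ are interior and
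   - (a) pieces $c$ and $c+1$ are not both recognized, or their concatenation is not a factor of $t$;
   - (b) for every other $c'\in eN+H$, the pieces $c'-1,\dots,c'+2$ are recognized.

   If there is no such choice, end the step. Otherwise replace $\Lambda$ by $\Lambda+(eN+H)\ell$, $b$ by $b+c\ell$, and $r$ by $r-1$, and repeat.

Every new window other than the distinguished one either lies inside a stored window or is given by (b). Its value can therefore be stored.

Whatever the seed, a step appends at most $4N$ pieces, each a single symbol or a factor of $t$. Throughout a round we thus have
$$Z(t)\le1+72zkN,\qquad |t|\le1+72zkn .$$
By Lemma 1, the shifts of the periodic extensions of $x$ and $t$ form a pool of width $\Delta$, with $\Delta$ as in (3).

*Most seeds are good.* Fix the word $t$ at the start of a step, and suppose that $x$ is not one of its factors. For each level $r\ge2$, let
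$$U_r=\{p\in\mathbb Z:x[p,p+\ell)\text{ is not a factor of }t\}.$$
For any $b'\in\mathbb Z$, the set $(U_r-b'+s)\cap[0,L+\ell)$ is determined by the word $x[b'-s,\,b'-s+L+2\ell)$. There are at most $2\Delta L$ such words. By Lemma 2, the translates of $U_r$ have at most $2+6\Delta N^2\le\Delta N^3$ patterns at level $r$.

Call $\alpha$ *good* if it separates the pool and, at each level $r\ge2$, serves every nonempty set $\pi(U_r-b')\cap J$. By Lemmas 4 and 5 and by (3), at least half of the seeds in $[0,M)$ are good.

*A good seed finds a new factor.* We claim that with a good seed the stored windows are always correct, the core at $b$ is never a factor of $t$, and the search in item 3 never fails.

The first two assertions hold initially, since nothing is stored and the core is $xx$. Suppose they hold at a level $r\ge2$. The seed separates the pool, so a piece is recognized exactly when it is a factor of $t$, and it is then identified correctly. Conditions (a) and (b) therefore preserve both assertions.

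To see that the search succeeds, suppose that some interior piece is unrecognized. If such a piece has an index whose residue modulo $N$ lies outside $J$, the corresponding listed singleton satisfies (a) and (b).

Otherwise, choose $e$ so that $[eN,(e+1)N)$ contains the index of an unrecognized interior piece, and put
$$Q=\pi(U_r-b-eL)\cap J .$$
The set $eN+Q$ contains all unrecognized interior indices in this range, so $Q\ne\emptyset$. Take $H\in\mathcal L_\alpha$ selecting $Q$, and let $c-eN$ be the selected element. All elements of $eN+H$ are interior because $H\subseteq J$.

A word of length $\ell$ that is not a factor of $t$ starts in piece $c$. It lies within pieces $c$ and $c+1$, which gives (a). For every other $c'\in eN+H$, the indices $c'-1,\dots,c'+2$ are interior, lie in $[eN,(e+1)N)$, and avoid $eN+Q$. This gives (b) and proves the claim.

At level 1 all pieces are read correctly and item 2 applies. A step with a good seed therefore ends, at some level, by appending
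$$x[b-L+\ell,\ b+3L-2\ell),\tag{4}$$
where the core $x[b,b+2L)$ was not previously a factor of $t$. Call such a step *productive*.

*There are few productive steps.* By Lemma 1, the window at $b$ equals a window at some position $b^*$ that covers one of the at most $z$ phrase ends of $x$ in $[0,n)$. The possible values of $b^*$ are covered by $8z$ intervals of length $L/2$.

Suppose that two productive steps of a round end at the same level, with their positions $b^*$ in the same interval. The word (4) extends its core by at least $L/2$ on each side. The word appended by the earlier step therefore contains the core of the later step, which is a contradiction. So a round has at most $8zk$ productive steps.

Until $x$ is a factor of $t$, each step is productive with conditional probability at least $1/2$. A round therefore fails with probability at most
$$\Pr\{\mathrm{Bin}(18zk,1/2)\le8zk\}\le1/2 .$$

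Both $d$ and $|t|$ are polynomial in $n$, so a round takes polynomially many operations. Finally, each new symbol is an entry of $y$ minus a sum of at most $n$ earlier symbols of $t$. For rational $y$ written over a common denominator, bit lengths thus grow by $O(\log n)$ per step. ∎

## V. DISCUSSION AND CONCLUSION

The closest earlier guarantees use random matrices. There are $2^{O(z\log n)}$ binary inputs with at most $z$ phrases, so the union bound of [1] shows that $O(z\log n)$ random binary rows distinguish them. Jalali, Maleki and Baraniuk [7] extended recovery by minimum complexity to quantized real signals and noisy measurements. Beygi, Jalali, Maleki and Mitra [8] gave an iterative decoder, assuming that the compressor projects exactly or approximately onto its codebook. Both analyses use Gaussian or subgaussian matrices. Our matrix has more rows than a random one, but it involves no random choices and our decoder needs no projection assumption. We know of no earlier deterministic polynomial-time construction of a binary matrix with $n^{1-\varepsilon}$ rows for this problem, even for binary inputs with $z=\log^2n$.

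Explicit constructions were known for more rigid classes of inputs. Indyk [9] used extractors to obtain nearly optimal binary matrices for sparse vectors. The hitting sets of Forbes and Shpilka [10] for read-once oblivious branching programs give $(w\log n)^{O(\log\log n)}$ linear measurements for vectors with at most $w$ distinct aligned blocks of each dyadic length. Their argument rests on the low rank of the matrix formed by these blocks, and copying at arbitrary offsets destroys low rank. For example, the vector of length $m^2$ with ones at the multiples of $m+1$ has at most four phrases, yet its blocks of length $m$ form the identity matrix. Lemmas 2 and 3, which count patterns of disagreement, take the place of rank in our proof.

Several of our tools come from elsewhere. Selecting one element by pairwise independent hashing is due to Valiant and Vazirani [11]. Reusing one long extractor input at every stage, with a short fresh choice each time, is the idea of Nisan and Zuckerman [12], and our use of it is close to that of Hoza and Zuckerman [13]. Recognizing blocks by fingerprints from coarse scales to fine is familiar from file synchronization [14].

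The proofs of Theorems 1 and 3 use only addition, subtraction and equality of symbols, so they hold over any abelian group. Over $\mathbb F_2$, our matrix is the parity-check matrix of an explicit linear code with redundancy at most $z\,2^{C_1\psi(n)}$. In expected polynomial time, this code corrects every error vector with at most $z$ phrases, whatever its Hamming weight.

We have shown that an easily described binary matrix can have a Lempel–Ziv threshold within a factor $n^{o(1)}$ of the best possible. We do not know whether this factor can be reduced to a power of $\log n$, or whether the decoder can be made deterministic.

## REFERENCES

[1] D. Donoho, H. Kakavand, and J. Mammen, "The simplest solution to an underdetermined system of linear equations," arXiv:cs/0702105, 2007.

[2] J. Ziv and A. Lempel, "A universal algorithm for sequential data compression," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

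[3] W. Rytter, "Application of Lempel–Ziv factorization to the approximation of grammar-based compression," *Theoret. Comput. Sci.*, vol. 302, 2003.

[4] S. Raskhodnikova, D. Ron, R. Rubinfeld, and A. Smith, "Sublinear algorithms for approximating string compressibility," *Algorithmica*, vol. 65, 2013.

[5] D. Kempa and N. Prezza, "At the roots of dictionary compression: string attractors," in *Proc. STOC*, 2018.

[6] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[7] S. Jalali, A. Maleki, and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] S. Beygi, S. Jalali, A. Maleki, and U. Mitra, "An efficient algorithm for compression-based compressed sensing," arXiv:1704.01992, 2017.

[9] P. Indyk, "Explicit constructions for compressed sensing of sparse signals," in *Proc. SODA*, 2008.

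[10] M. A. Forbes and A. Shpilka, "Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs," in *Proc. FOCS*, 2013.

[11] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[12] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, 1996.

[13] W. M. Hoza and D. Zuckerman, "Simple optimal hitting sets for small-success RL," in *Proc. FOCS*, 2018.

[14] U. Irmak, S. Mihaylov, and T. Suel, "Improved single-round protocols for remote file synchronization," in *Proc. INFOCOM*, 2005.
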